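# Does Tractability Compose in Agnostic Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised learning, a Boolean combination of two learnable classes is learnable at essentially the same cost. We show that agnostic reinforcement learning (RL) has no such closure property, and we measure the loss. Jia et al. (2023) proved that spanning capacity characterizes learning with a generative model, and that adding their sunflower property gives efficient online learning. We construct two sunflower classes, each of spanning capacity at most the horizon $H$, whose pointwise OR needs $H^{\Omega(\log\log H)}$ samples even with a generative model. We prove that no aggregation rule can do worse. Online, the loss is larger: the OR of two polynomially learnable classes can have spanning capacity at most $H$ and still need $H^{\Omega(\log H/\log\log H)}$ episodes, which is the worst rate possible at that capacity. Consequently, no complexity measure that obeys a product rule characterizes agnostic RL. Nor can the sunflower theorem be made into a characterization by any relaxation that remains closed under OR.

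## 1 Introduction

Much of the usefulness of VC theory comes from its calculus. A Boolean combination of $k$ classes of VC dimension $d$ has dimension $O(dk\log k)$ (Dudley, 1978), and the same holds for Littlestone dimension (Ghazi et al., 2021). A complicated class can therefore be analyzed one part at a time.

Policies are also built from parts: ensembles vote, controllers switch, and teammates take turns. Jia et al. (2023) began a VC-type theory for agnostic RL, in which a learner competes with the best policy of a class $\Pi$ in an arbitrary MDP. Their *spanning capacity* $\mathfrak C(\Pi)$ governs learning with a generative model. They also gave a sufficient condition for online learning and asked for a tight characterization. We ask whether any such theory can have a calculus:

> *If two policy classes are tractable in every MDP, how hard can their combination be?*

The elementary complexity measures behave well, since class sizes multiply and sunflower parameters multiply or add. The sample complexity does not. Our contributions are as follows.

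- With a generative model, we determine the cost of aggregation. Combining two classes of spanning capacity $C$ gives capacity at most $C^{O(\log\log C)}$, and two sunflower classes attain this bound (Section 4).
- Online, we construct two classes that are polynomially learnable at every accuracy, and whose OR has small capacity but needs $H^{\Omega(\log H/\log\log H)}$ episodes at constant accuracy. Thus the worst-case rate of Li et al. (2026) is already attained by combining two easy classes (Section 5).
- We deduce limits on the form of any characterization of agnostic RL (Section 6).

## 2 Setup and Motivation

### 2.1 RL Preliminaries

An MDP has a finite layered state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, finitely many actions, and nonnegative rewards that total at most 1 on every trajectory. A class $\Pi$ is a finite set of deterministic Markov policies. Logarithms are base 2.

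An $(\varepsilon,\delta)$-PAC learner returns, in every MDP and with probability at least $1-\delta$, a policy $\hat\pi$ with $V^{\hat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$. The output need not lie in $\Pi$. We write $n_{\sf gen}(\Pi;\varepsilon,\delta)$ for the minimax number of generative-model queries and $n_{\sf on}(\Pi;\varepsilon,\delta)$ for the minimax number of online episodes. A sequence of classes indexed by $H$, with $\log|\Pi|\le\mathrm{poly}(H)$, is *tractable* in an access model if its sample complexity there is $\mathrm{poly}(H,1/\varepsilon,\log(1/\delta))$.

**Definition 1 (Jia et al., 2023).** The *spanning capacity* $\mathfrak C(\Pi)$ is the largest number of state-action pairs that the policies of $\Pi$ visit in one layer of a deterministic MDP with a fixed start state.

The class is a *$(K,D)$-sunflower* if there are at most $K$ core policies, and for each $\pi\in\Pi$ a set $\mathcal S_\pi$ of at most $D$ states, with the following property. Every partial trajectory consistent with $\pi$ that avoids $\mathcal S_\pi$ after its first state is consistent with some core policy.

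**Known results.** We use three published bounds to interpret our theorems.

- **(K1)** For sufficiently small $\varepsilon$ and $\delta$,
$$\Omega\big(\mathfrak C(\Pi)\varepsilon^{-2}\log\tfrac1\delta\big)\le n_{\sf gen}(\Pi;\varepsilon,\delta)\le O\big(H\mathfrak C(\Pi)\varepsilon^{-2}\log\tfrac{|\Pi|}\delta\big).$$
The lower bound also holds online (Jia et al., 2023, Theorems 1–2 and Corollary 1).
- **(K2)** A $(K,D)$-sunflower has $n_{\sf on}\le\mathrm{poly}(H,K,D,\mathfrak C(\Pi),1/\varepsilon,\log(|\Pi|/\delta))$ (Jia et al., 2023, Theorem 4).
- **(K3)** Every class has $n_{\sf on}\le 2^{O(L+L\log\mathfrak C(\Pi)/\log L)}\log(2|\Pi|/\delta)$, where $L=\lceil\log(4H\mathfrak C(\Pi)/\varepsilon)\rceil$ (Li et al., 2026, Theorem 4.1).

### 2.2 Aggregating Policy Classes

Let $\Pi_1,\dots,\Pi_k$ be classes on a common state space. An *aggregate* of them is, for a fixed rule $\psi$, the class of all policies
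$$s\mapsto\psi(s,\pi_1(s),\dots,\pi_k(s)),\qquad \pi_i\in\Pi_i .$$
Our lower bounds use only binary actions and the pointwise OR, written $\Pi_1\vee\Pi_2$.

The sunflower property survives aggregation. Aggregating the cores and taking unions of the sets $\mathcal S_\pi$ shows that an aggregate of a $(K_1,D_1)$-sunflower and a $(K_2,D_2)$-sunflower is a $(K_1K_2,D_1+D_2)$-sunflower. One might expect spanning capacity to multiply as well, since it resembles a growth function.

## 3 Password Policies

Both of our examples are instances of one construction. Two agents take turns spelling a password, and each continues only while the state shows a correct partial record of it.

Fix integers $b,T,J,N$. Put $q=2^b$ and $\Sigma=\{0,1\}^{2b}$. There are $H_0=2bT$ layers, divided into $T$ *blocks* of $2b$ layers. A *memory schedule* is a sequence of sets with $U_1=\emptyset$ and $U_{t+1}\subseteq U_t\cup\{t\}$. The states in the $k$-th layer of block $t$ are the tuples
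$$(j,x,y,c)\in[J]\times\Sigma^{U_t}\times\{0,1\}^{k-1}\times\{0,1\}.$$
We call $j$ the *context*.

A *key* $z$ assigns to each context a password $z(j)=(z_1(j),\dots,z_T(j))\in\Sigma^T$. It *matches* the state above if $x=z(j)|_{U_t}$. Agent 1 controls the odd layers and agent 2 the even layers. At that state, define
$$\pi^i_z=\begin{cases}\text{the $k$-th bit of }z_t(j)&\text{if agent $i$ controls the layer and $z$ matches the state,}\\0&\text{otherwise.}\end{cases}$$
Draw a list $Z$ of $N$ independent uniform keys, always counted with multiplicity, and set $\Pi_i=\{\pi_z^i:z\in Z\}$.

**Recording dynamics.** These dynamics keep $j$ fixed and append each action to $y$. At the end of block $t$ they store the completed symbol as $x_t$, discard the symbols outside $U_{t+1}$, and empty $y$. Under them, $\pi_z^1\vee\pi_z^2$ visits only states that $z$ matches, and it spells out $z(j)$. An agent acting alone supplies only half of each symbol, so the MDP has to guess the other half.

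**Padding.** To reach a horizon $H\ge H_0$, append layers that have one state each and on which all policies play 0. This preserves spanning capacities and sunflower parameters. It adds the same amount to the value of every policy in the class, so learners that output a member of the class are unaffected. Lower bounds carry over by giving the new layers zero reward.

## 4 Generative Model: Aggregation Costs a log log Factor in the Exponent

We begin with an upper bound that holds for every horizon, all action sets and every aggregation rule.

**Theorem 1 (Upper Bound for Aggregation).** *Let $P=\prod_{i=1}^k\mathfrak C(\Pi_i)\ge2$. Every aggregate of $\Pi_1,\dots,\Pi_k$ has spanning capacity at most $P^{14+11\log\log P}$.*

The $\log\log$ term cannot be removed, even for two classes.

**Theorem 2 (Lower Bound for Aggregation).** *For every sufficiently large $H$, there are binary-action classes $\Pi_1,\Pi_2$ of size $H^{O(\log\log H)}$ such that each is an $(H,H)$-sunflower with $\mathfrak C(\Pi_i)\le H$, and*
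$$\mathfrak C(\Pi_1\vee\Pi_2)\ge H^{\Omega(\log\log H)}.$$

By (K2), both classes are tractable online. By (K1), their OR is intractable even with a generative model. Together with (K1), the two theorems give the worst-case rate.

**Corollary 1.** *Fix sufficiently small constants $\varepsilon,\delta$. Over pairs of classes with $\mathfrak C(\Pi_i)\le H$ and $\log|\Pi_i|\le H$, the largest generative-model sample complexity of an aggregate is $H^{\Theta(\log\log H)}$.*

**Proof Sketch for Theorems 1 and 2.** The full proofs are in Appendix B. Capacity does multiply if we count the leaves of trees that use each state once. The difficulty is that trajectories in an MDP can merge and later separate. We extract such a tree recursively, squaring its number of leaves $R$ at each stage. Keeping the subtrees on disjoint states costs a factor $\mathrm{poly}(R)$ per stage. The total loss therefore satisfies $G(R^2)=G(R)^2\,\mathrm{poly}(R)$, which gives $G(R)=R^{O(\log\log R)}$.

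The lower bound forces this loss at every scale. We choose a schedule that retains about $\sqrt\Delta$ of the last $\Delta$ symbols, for all $\Delta$ at once. The two agents together store $n$ symbols. A lone agent can store only $O(n/\log n)$ symbols of information before the MDP has had to guess about $n$ symbols, and few random keys survive that many guesses.

## 5 Online RL: Aggregation Can Be Quasi-Polynomially Hard

In Theorem 2, the OR is hard because its capacity grows. Online RL has a second and larger obstruction, which is present even when the capacity stays small.

**Theorem 3 (Lower Bound for Online RL).** *For every sufficiently large $H$, there are binary-action classes $\Pi_1,\Pi_2$ with $\log|\Pi_i|=O(\log^2H)$ such that:*

1. *$n_{\sf on}(\Pi_i;\varepsilon,\delta)\le(H/\varepsilon)^{O(1)}\log(2/\delta)$ for $i=1,2$ and all $\varepsilon,\delta\in(0,1)$;*
2. *$\mathfrak C(\Pi_1\vee\Pi_2)\le H$;*
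3. *$n_{\sf on}(\Pi_1\vee\Pi_2;1/4,1/4)\ge H^{\Omega(\log H/\log\log H)}$.*

By (K3), the exponent in part 3 is optimal, up to a constant factor, among all classes with capacity at most $H$ and $\log|\Pi|\le\mathrm{poly}(H)$. It is nearly optimal even without part 2. Indeed, (K1), Theorem 1 and (K3) show that any aggregate of two tractable classes can be learned to constant accuracy in $H^{O(\log H\log\log H)}$ episodes.

**Proof Sketch for Theorem 3.** The full proof is in Appendix C. The state retains the first $\ell$ symbols of the password, which serve as an address, and the most recent symbol. The address keeps the capacity small. The OR class faces a contextual combination lock whose transitions reveal nothing about the key.

The main work is to show that each agent alone is easy in *every* MDP. A lone agent who plays a 1 in each of $r$ blocks produces one of at most $(Tq)^r$ action strings. To do so it must pass checks that a random key passes with probability at most $q^{-2r}$. Hence few policies can remain active for long on rarely visited states. The learner finds these policies by optimism and runs them directly. It evaluates all the others by importance sampling.

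## 6 Conclusion and Discussion

Our examples limit how far the results of Jia et al. (2023) can be strengthened.

**Corollary 2.**

1. *Let $\kappa$ be a complexity measure with $\kappa(\Pi_1\vee\Pi_2)\le\mathrm{poly}(\kappa(\Pi_1),\kappa(\Pi_2),H)$. In neither access model is tractability equivalent to $\kappa\le\mathrm{poly}(H)$.*
2. *Let $\mathcal P$ be a property of sequences of classes that is preserved by OR. Online tractability is not equivalent to having both $\mathcal P$ and polynomial spanning capacity.*

*Proof.* Under the first equivalence, the two classes of Theorem 2 would have polynomial $\kappa$, so their OR would be tractable. Under the second, the two classes of Theorem 3 would have $\mathcal P$, so their OR would be tractable. Both conclusions are false. ∎

Several questions remain.

- *The online exponent.* Our bounds for aggregates of two tractable classes differ by a factor $(\log\log H)^2$ in the exponent. We do not know whether the two obstructions can compound.
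- *Many classes.* Theorem 1 is tight for every fixed $k\ge2$. Its dependence on a growing $k$ may be improvable.
- *Explicit examples.* Both constructions use random keys. Explicit codes may be able to replace them.

## A Detailed Comparison to Related Works

**Closure Properties.** Closure theorems are known for PAC learning (Dudley, 1978) and for online and private classification (Alon et al., 2020; Ghazi et al., 2021). We know of no earlier closure bounds for spanning capacity or for the sample complexity of agnostic RL.

**Agnostic RL.** Jia et al. (2023) separated online from generative access. Krishnamurthy et al. (2025) proved lower bounds under coverage assumptions and other access models. The closest work is Li et al. (2026), who showed that the worst online rate at capacity $H$ is $H^{\Theta(\log H/\log\log H)}$ and that the sunflower property is not necessary. The rate in Theorem 3 is theirs. What is new is that an OR of two tractable classes attains it. Corollary 2 extends the qualitative conclusion of their sunflower example to every condition that is closed under OR.

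**Borrowed Techniques.** The hard MDP in Appendix C uses the contextual lock of Sekhari et al. (2021), the block-free intersection argument of Jia et al. (2023), and the policy-selected address of Li et al. (2026). Cutting trajectories at frequently visited states follows the POPLER and Segment Cover algorithms of the last two papers. Coupling all policies through one sampled deterministic MDP follows Ng and Jordan (2000), and Li et al. (2026) use it to bound the number of policies their algorithm runs. They also embed trees into wide layers, as we do in Lemma 2. Lemma 13 is a form of Stechkin's inequality.

## B Proofs for Section 4

### B.1 Proof of Theorem 1

A *read-once tree* is a rooted tree whose internal nodes are labeled by distinct states, with layers strictly increasing along every path. The edges leaving a node carry distinct actions. At a node labeled $s$, a policy $\pi$ follows the edge $\pi(s)$ if that edge exists. For a set of policies $V$ and a set of states $X$, let $\mathfrak T(V,X)$ be the largest number of leaves that $V$ reaches in a read-once tree with labels in $X$. The product $V_1\times V_2$ consists of the policies $s\mapsto(\pi_1(s),\pi_2(s))$.

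**Lemma 1 (Product Rule).** $\mathfrak T(V_1\times V_2,X)\le\mathfrak T(V_1,X)\,\mathfrak T(V_2,X)$.

*Proof.* We induct on the depth of a tree for $V_1\times V_2$. Depth zero is immediate. Otherwise, let $s$ label the root, and let $X_{aa'}$ be the set of labels below the edge $(a,a')$, taken to be empty if that edge is absent. These sets are disjoint and lie in layers after that of $s$. Put $V_i^a=\{\pi\in V_i:\pi(s)=a\}$. The number of leaves reached is at most
$$\sum_{a,a'}\mathfrak T(V_1^a,X_{aa'})\,\mathfrak T(V_2^{a'},X_{aa'})\le\Big(\sum_a\max_{a'}\mathfrak T(V_1^a,X_{aa'})\Big)\Big(\sum_{a'}\max_a\mathfrak T(V_2^{a'},X_{aa'})\Big).$$
To bound the first factor, put $s$ at a root and attach the maximizing tree below each edge $a$. By disjointness this tree is read-once, so the factor is at most $\mathfrak T(V_1,X)$. The second factor is symmetric. ∎

**Lemma 2 (Embedding).** *Let $s_0\in\mathcal S_{h_0}$ and $X=\{s_0\}\cup\mathcal S_{h_0+1}\cup\dots\cup\mathcal S_{h^\star}$. If every layer in $(h_0,h^\star]$ has more than $\mathfrak C(\Pi)$ states, then $\mathfrak T(\Pi,X)\le\mathfrak C(\Pi)$.*

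*Proof.* Suppose not, and prune a tree to exactly $\mathfrak C(\Pi)+1$ leaves, all reached. Place the leaves in layer $h^\star+1$. Subdivide each edge so that it has a node in every layer it crosses, and extend the root upward by a path to layer 1.

Every layer up to $h_0$ now has one node, and every later layer has at most $\mathfrak C(\Pi)+1$ nodes. So we can label the new nodes by distinct unused states. Let every action at a new node lead to its child, and fill in the remaining transitions arbitrarily. In this deterministic MDP, policies that reach different leaves visit different pairs in layer $h^\star$. This contradicts the definition of $\mathfrak C(\Pi)$. ∎

For the next lemma, fix a deterministic MDP, a layer $h^\star$, and a family of policies that visit pairwise distinct pairs in that layer. Regard each of these pairs as leading to its own terminal state.

A *bundle* $(V,s)$ is a nonempty subfamily $V$ whose members all visit $s$. Its *future* is the set of nonterminal states that they visit from $s$ onward. For $L\ge2$, an *$(L,\theta)$-split* of $(V,s)$ consists of:

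- a read-once tree with $L$ leaves and labels in the future of $(V,s)$;
- for each leaf, a bundle $(V',s')$ such that $V'\subseteq V$, all of $V'$ reaches the leaf, $|V'|\ge|V|/\theta$, and $s'$ is in a later layer than every label above the leaf.

Whenever we discard leaves, we also contract nodes that have one child. A tree with $L$ leaves then has fewer than $L$ labels.

**Lemma 3 (Extraction).** *Let $R_j=2^{2^j}$ and $G_j=R_j^{1+11j/2}$. Every bundle of size at least $G_j$ has an $(L,G_jL^2)$-split for some $L\ge R_j$.*

*Proof.* Note that $R_0=G_0=2$, $R_{j+1}=R_j^2$ and $G_{j+1}=G_j^2R_j^{11}$.

*Base case.* Starting at $s$, partition the current policies by their action at the current state. If a part has more than $|V|/2$ members, continue with it at its next state. Make every other nonempty part a leaf, with its bundle at its next state. The process ends because the terminal states are distinct. The tree is read-once because its labels lie in distinct layers.

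The leaf sizes satisfy $|V|/2\ge n_1\ge n_2\ge\cdots$ and sum to $|V|$. Since $\sum_{L\ge2}L^{-2}<1$, some $L\ge2$ has $n_L\ge|V|/(2L^2)$. Keep the $L$ largest leaves.

*Inductive step.* Write $R=R_j$ and $G=G_j$, and let $|V|\ge G^2R^{11}$. Take the split given by the hypothesis. If it has at least $R^2$ leaves, we are done. Otherwise keep $R$ leaves, each with a bundle of size at least $|V|/(GR^4)$.

We process these leaves in turn, aiming to attach an $R$-leaf tree to each. Let $(V',s')$ be the current leaf's bundle, and let $F$ be the set of labels used so far. Then $|F|<R^2$.

1. Group $V'$ by the last state of $F\cup\{s'\}$ that a policy visits. The largest group is a bundle $(V'',s'')$ of size at least $|V|/(GR^6)$.
2. Partition $V''$ by the action at $s''$, into parts of sizes $n_1\ge n_2\ge\cdots$. Since $\sum_{L\ge1}L^{-2}<2$, some $L\ge1$ has $n_L\ge|V''|/(2L^2)$. If $L\ge R^2$, the single node $s''$ gives an $(L,2GR^6L^2)$-split of $(V,s)$, and we are done.
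3. Otherwise the largest part, taken at its next state, is a bundle of size at least $|V|/(GR^{11})\ge G$ whose future avoids $F$. By the hypothesis, it has a split with $L'\ge R$ leaves, each of size at least $|V|/(G_{j+1}L'^2)$. If $L'\ge R^2$, this is already the required split of $(V,s)$. Otherwise keep $R$ of its leaves and attach the tree to the current leaf.

If we never finish early, we obtain a read-once tree with $R^2$ leaves, each of size at least $|V|/(G_{j+1}R^4)$. This is the required split with $L=R^2$. ∎

*Proof of Theorem 1.* It suffices to treat $\Pi^\times=\Pi_1\times\dots\times\Pi_k$, because an MDP can apply $\psi$ to the tuple of actions. Fix an MDP, a layer $h^\star$, and $\mathfrak C(\Pi^\times)$ policies that witness the capacity.

Let $h_0\le h^\star$ be the last layer with at most $P$ states, or $h_0=1$ if there is none. Some bundle $(V,s_0)$ with $s_0\in\mathcal S_{h_0}$ has $|V|\ge\mathfrak C(\Pi^\times)/P$. By Lemmas 1 and 2, no split of this bundle has more than $P$ leaves.

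Let $j$ be least with $R_j>P$. Then $R_j\le P^2$ and $j\le1+\log\log P$. Lemma 3 forces $|V|<G_j$, and so
$$\mathfrak C(\Pi^\times)\le PG_j\le P^{3+11j}\le P^{14+11\log\log P}.\qquad∎$$

### B.2 Proof of Theorem 2

**Construction.** For a large integer $\lambda$, use Section 3 with
$$n=4^\lambda,\qquad b=\lambda^2,\qquad T=n^2+1,\qquad J=1,\qquad N=q^n.$$
We omit the single context from the notation. Let $2^{\nu(u)}$ be the largest power of two dividing $u$, and take the memory schedule
$$U_t=\{u:\ 1\le u<t,\ \ t-u\le4^{\nu(u)}\}.$$

**Lemma 4.** *For $t<t'$ and $\Delta=t'-t$, the set $U_{t'}\setminus U_t=U_{t'}\cap[t,t')$ has size between $\max\{1,\sqrt\Delta/2\}$ and $4\sqrt\Delta$. Moreover, $|U_T|\ge n$.*

*Proof.* Let $4^e\le\Delta<4^{e+1}$. The interval $[t'-4^e,t')$ contains $2^e$ multiples of $2^e$, and all of them lie in $U_{t'}$. This proves both lower bounds.

For the upper bound, take $u\in U_{t'}\cap[t,t')$, and let $e\ge0$ be least with $t'-u\le4^e$. Then $2^e<2\sqrt\Delta$, and $u$ is one of the $2^e$ multiples of $2^e$ in $[t'-4^e,t')$. Summing over $e$ gives at most $4\sqrt\Delta$. ∎

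**The OR has large capacity.** With probability at least $1-\binom N2q^{-2n}\ge1/2$, the keys of $Z$ have distinct restrictions to $U_T$. The recording dynamics then give
$$\mathfrak C(\Pi_1\vee\Pi_2)\ge N=2^{n\lambda^2}.\tag{1}$$

**Each class has small capacity.** Fix an agent $i$ and a deterministic MDP. Run $\pi_z^i$ for an arbitrary $z\in\Sigma^T$, which need not lie in $Z$. Call a block *active* if the trajectory visits a state in it that $z$ matches. Call the first such state the block's *entry*. Let the active blocks be $t_1<t_2<\cdots$, with entries $e_1,e_2,\dots$ in layers $h_1<h_2<\cdots$. Since $U_1=\emptyset$, the first entry is the start state.

Given the layers $h_a$, there are two ways to specify a later entry from $e_a$.

- **Step.** The agent's $b$ bits of $z_{t_a}$ determine $e_{a+1}$. Indeed, $e_a$ reveals $z|_{U_{t_a}}$, so these bits determine the policy on all of block $t_a$. After that block, the policy plays 0 until layer $h_{a+1}$.
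- **Jump.** For $a'>a$, the entry $e_{a'}$ is determined by its components $(y,c)$ and the symbols of $z$ in $U_{t_{a'}}\setminus U_{t_a}$. By Lemma 4, this takes at most $10b\sqrt{t_{a'}-t_a}$ bits.

A *pattern* is a sequence of layers $p=(h_1=1,h_2,\dots,h_m)$ lying in blocks $t_1<\dots<t_m$. Its *weight* is $\|p\|=\sum_{a<m}\sqrt{t_{a+1}-t_a}$. A key *follows* $p$ if its first $m$ entries are in these layers. Since $m-1\le\|p\|$, the number of patterns of weight at most $3n$ is at most $(H_0+1)^{3n}=2^{O(n\lambda)}$.

**Lemma 5.** *There is a bound $W=2^{O(n\lambda)}$, independent of the MDP, such that whenever $\|p\|\le3n$, the entry $e_m$ takes at most $W$ values over all $z\in\Sigma^T$ that follow $p$.*

*Proof.* Sort the numbers $\sqrt{t_{a+1}-t_a}$ as $\alpha_1\ge\alpha_2\ge\cdots$, padded with zeros. By Lemma 13, some $k\in[2,2^\lambda]$ satisfies $(k\sum_{u>k}\alpha_u^2)^{1/2}\le21n/\lambda$.

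Cross the $k$ largest gaps by steps. The remaining gaps form at most $k+1$ consecutive runs, and we cross each run by one jump. By Cauchy–Schwarz, the number of bits used is at most
$$bk+10b\Big((k+1)\sum_{u>k}\alpha_u^2\Big)^{1/2}=O(bn/\lambda)=O(n\lambda).\qquad∎$$

Call a pattern *long* if $2n\le\|p\|\le3n$.

**Lemma 6.** *With probability at least $3/4$ over $Z$, the following holds for both agents, all deterministic MDPs and all long patterns $p$: at most $2^{O(n\lambda)}$ keys of $Z$ follow $p$.*

*Proof.* A *program* for $(i,p)$ consists of a state $e_1\in\mathcal S_1$ and partial maps
$$f_a:\mathcal S_{h_a}\times\{0,1\}^b\to\mathcal S_{h_{a+1}}\qquad(a<m),$$
each defined on at most $Wq$ inputs. On a key $z$, it computes $e_{a+1}$ by applying $f_a$ to $e_a$ and agent $i$'s bits of $z_{t_a}$. It *accepts* if all these states are defined and $z$ matches each of them.

For every MDP, some program accepts all keys that follow $p$. This follows from the step rule and from Lemma 5 applied to each prefix of $p$.

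A fixed program has at most $q^{m-1}$ possible runs. Accepting along a given run fixes $z$ on the disjoint union
$$I=\bigcup_{a<m}\big(U_{t_{a+1}}\cap[t_a,t_{a+1})\big).$$
Lemma 4 gives $|I|\ge m-1$ and $|I|\ge\|p\|/2\ge n$. So a uniform key is accepted with probability at most $q^{m-1-2|I|}\le q^{-n}=1/N$.

A program is described by its first state and at most $3nWq$ table entries. Also $\log|\mathcal S|=O(bn)$, because $|U_t|\le4n$. Hence the total number $Q$ of programs, over both agents and all long patterns, satisfies $\log Q\le2^{O(n\lambda)}$. By Lemma 12 and a union bound, with probability at least $3/4$ no program accepts more than $2+\log(4Q)$ keys of $Z$. ∎

Fix $Z$ satisfying both (1) and Lemma 6. We count the pairs that $\Pi_i$ visits in a layer $h$ of a deterministic MDP.

In total, at most $2^{O(n\lambda)}$ keys of $Z$ follow a long pattern. For any other key, let $p$ list all its entry layers up to $h$. Then $\|p\|<2n$: each gap contributes at most $n$ to the weight, so a heavier pattern would have a long prefix. The pair in layer $h$ is determined by $p$, the last entry, and the agent's $b$ bits in the block of that entry. By Lemma 5, this leaves $2^{O(n\lambda)}Wq$ possibilities. Therefore
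$$\mathfrak C(\Pi_i)\le2^{c_0n\lambda}$$
for an absolute constant $c_0$.

**Putting it all together.** Each policy plays 1 on at most $2Tq^2=2^{O(\lambda^2)}$ states, and we take these as $\mathcal S_\pi$. For the core, take the zero policy and, for each $h\le H_0$, the policy that plays 1 exactly on layer $h$. This makes $\Pi_i$ an $(H_0+1,2Tq^2)$-sunflower.

Given a large $H$, choose the largest $\lambda$ with $2^{c_0n\lambda}\le H$. Then $n\lambda=\Theta(\log H)$ and $\lambda=\Theta(\log\log H)$, and both sunflower parameters are at most $H$. Pad to horizon $H$. Since $N=H^{\Theta(\log\log H)}$, the theorem follows from (1). ∎

## C Proofs for Section 5

### C.1 Construction of the Policy Classes

For a large integer $\ell$, use Section 3 with
$$T=\ell^2,\qquad b=\lceil2\log T\rceil,\qquad N=2^{H_0}=q^{2\ell^2},\qquad J=N^2,$$
$$U_t=\{u:\ 1\le u<t,\ \ u\le\ell\text{ or }u=t-1\}.$$
Thus $T^2\le q<2T^2$. At most $2q^{2\ell+4}$ states share a given context and block. Put $\Lambda=\log(8N|\mathcal S|)$, which is $O(H_0)$.

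An *$r$-chain* is a set of $r$ states in distinct blocks, none of which is block 1. A key matches a chain if it matches all of its states. Two chains are *disjoint* if no (context, block) pair occurs in both.

**Lemma 7.** *Some list $Z$ has all of the following properties.*

1. *For each context $j$ and each $w\in\Sigma^T$, at most $2+\Lambda$ keys have $z(j)=w$.*
2. *For any $\ell$ states with distinct contexts in blocks after block $\ell$, at most $2+\ell\Lambda$ keys match all of them.*
3. *For all $m,g,r\ge1$, any $m$ keys of $Z$ and any $g$ pairwise disjoint $r$-chains form at most $2mgq^{-2r}+\Lambda(m+gr)$ matching (key, chain) pairs.*

*Proof.* We apply Lemma 12 and a union bound. In parts 1 and 2, each count has mean at most 1. The failure probabilities are at most $JN2^{-\Lambda}\le1/8$ and $|\mathcal S|^\ell2^{-\ell\Lambda}\le1/8$.

For part 3, matching a state with context $j$ in block $t\ge2$ fixes the symbol $z_{t-1}(j)$. Disjoint chains fix different symbols, so the count is dominated by $\mathrm{Bin}(mg,q^{-2r})$. The failure probability is at most
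$$\sum_{m,g,r\ge1}N^m|\mathcal S|^{gr}2^{-\Lambda(m+gr)}\le\sum_{m,g,r\ge1}8^{-m-gr}<1/8.\qquad∎$$

Fix such a $Z$ for the rest of this appendix.

### C.2 Spanning Capacity

**Lemma 8.** $\mathfrak C(\Pi_i)\le\mathfrak C(\Pi_1\vee\Pi_2)\le q^{O(\ell)}$.

*Proof.* The first inequality holds because an MDP can ignore the other agent's actions. For the second, fix a deterministic MDP and a layer $h$. We give a short description of the pair that $\pi_z^1\vee\pi_{z'}^2$ visits there.

First list the actions in the first $\ell$ blocks, for which there are $q^{2\ell}$ choices. This suffices if $h$ lies in those blocks. The *lock* of a later state is $(j,x_1,\dots,x_\ell)$, and each lock contains at most $2Tq^4$ states.

Call a step before $h$ a *discovery* if the controlling agent plays 1 in a lock where it has not played 1 before, and it has made fewer than $\ell$ discoveries so far. An agent plays 1 only at states that its key matches, so its discoveries have distinct contexts. After its $\ell$-th discovery, we name its key among the at most $2+\ell\Lambda$ candidates allowed by Lemma 7(2).

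Between discoveries, the actions taken outside the discovered locks are known. An agent whose key has been named can be simulated, and any other agent plays 0. Hence the state of the next discovery, or the state in layer $h$, is determined by its layer and by the last earlier state-action pair in a discovered lock. Before the first discovery, the layer alone suffices.

There are at most $2\ell+1$ states to specify, each with at most $H_0\cdot8\ell Tq^4=q^{O(1)}$ choices. The named keys and the final action contribute another factor $q^{O(1)}$. ∎

### C.3 The OR Is Hard

**Lemma 9.** $n_{\sf on}(\Pi_1\vee\Pi_2;1/4,1/4)=\Omega(2^{H_0}/H_0)$.

*Proof.* Draw $z$ uniformly from $Z$, and draw independent fair bits $\phi(j,h)$ for all contexts and layers. The MDP starts at a uniform context and updates $(x,y)$ by the recording dynamics.

In layer $h$, it sets $c=\phi(j,h)\oplus\chi_h$, where $\chi_h$ indicates that all earlier actions agree with $z(j)$. This is Markov, because the MDP can recover $\chi_h$ from $(j,h,c)$. The last layer pays 1 if all $H_0$ actions agree with $z(j)$, and every other reward is 0. The policy $\pi_z^1\vee\pi_z^2$ has value 1.

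Suppose a learner uses $n$ episodes, and run its output in episode $n+1$. Compare this with a null process in which contexts are uniform, all bits $c$ are fresh fair coins, and all rewards are 0. The masks $\phi(j,\cdot)$ of a new context are independent of the past. So the two processes can be coupled to agree until a context repeats or some episode spells out its password.

The null process is independent of $z$. By Lemma 7(1), each of its episodes spells out the password with probability at most $(2+\Lambda)/N$. The expected value of the learner's output is therefore at most
$$\frac{(n+1)^2}{N^2}+\frac{(n+1)(2+\Lambda)}N .$$
For a $(1/4,1/4)$-PAC learner this expectation is at least $9/16$. Hence $n=\Omega(N/\Lambda)$. ∎

### C.4 Each Class Is Easy

Fix an agent $i$, an arbitrary MDP, and $\varepsilon\in(0,1)$. Write $C=\mathfrak C(\Pi_i)$. Let $r$ be the least positive integer with $q^{r/2}\ge32H_0CTq/\varepsilon$, and set
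$$K=(Tq)^{r+1},\qquad\gamma=\frac{\varepsilon}{4H_0CK},\qquad m=\Big\lceil\frac{64\Lambda r\,q^{2\ell+4}}{\gamma\varepsilon}\Big\rceil .$$
By Lemma 8, both $K$ and $m$ are at most $(q^\ell/\varepsilon)^{O(1)}$. Since $q/T\ge\sqrt q$, we also have
$$2q^{-2r}\le\gamma/4\qquad\text{and}\qquad\Lambda r\le\gamma m/4.\tag{2}$$

Let $B$ be a set of states that includes a dummy start state $s_\top$ in layer 0. A *segment* starts at a state of $B$. It stops on arriving at another state of $B$, at the end of the episode, or as soon as it has played a 1 in each of $r+1$ different blocks. In the last case it *overflows*.

Let $u_B^\pi$ be the probability that an episode of $\pi$ contains an overflow. Let $\bar V_B^\pi$ be $u_B^\pi$ plus the expected reward collected until the first overflow or the end of the episode. Since total rewards lie in $[0,1]$,
$$V^\pi\le\bar V_B^\pi\le V^\pi+u_B^\pi.\tag{3}$$

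**Lemma 10.** *Suppose that for each $s\in B$ we know a policy that visits $s$ with probability at least $1/m$. Then $\mathrm{poly}(|B|,m,K,H_0,1/\varepsilon)\log(2N/\delta)$ episodes suffice to estimate $\bar V_B^\pi$ within $\varepsilon$ for all $\pi\in\Pi_i$, with probability at least $1-\delta$.*

*Proof.* We have $\bar V_B^\pi=v^\pi(s_\top)$, where $v^\pi(s)\in[0,2]$ is the mean, over a segment $\sigma$ generated by $\pi$ from $s$, of
$$f(\sigma)=\text{reward}(\sigma)+\mathbf 1\{\sigma\text{ overflows}\}+v^\pi(s').$$
Here $s'\in B$ is the state at which $\sigma$ stops. The last term is omitted if $\sigma$ overflows or ends the episode.

Let $\mathcal W$ be the set of strings in $\{0,1\}^{H_0}$ that vanish on the other agent's layers and have at most $r+1$ nonzero blocks. Then $|\mathcal W|\le K$. Let $w(\sigma)$ be the action string of $\sigma$, padded with zeros. It lies in $\mathcal W$ whenever $\sigma$ is consistent with a policy of $\Pi_i$.

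To sample at $s$, run its known policy until an episode visits $s$. From there, play a uniformly random $w\in\mathcal W$, and let $\sigma$ be the resulting segment. For any $f$ with values in $[0,3]$, the variable
$$|\mathcal W|\,f(\sigma)\,\mathbf 1\{w=w(\sigma)\text{ and }\sigma\text{ is consistent with }\pi\}$$
lies in $[0,3K]$. Its mean equals the mean of $f$ under $\pi$, because a segment consistent with $\pi$ has the same probability under $\pi$ as under the string $w(\sigma)$.

Estimate $v^\pi$ backward through the layers, using independent samples at each $s$, substituting the later estimates into $f$, and clipping to $[0,2]$. Apply Hoeffding's inequality conditionally on the later estimates, with a union bound over $s$ and $\pi$. With $O(K^2H_0^2\varepsilon^{-2}\log(2N|B|/\delta))$ segments per state, each layer adds error at most $\varepsilon/(H_0+1)$. By a Chernoff bound, $O(m)$ times as many episodes suffice to collect these segments. ∎

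**Algorithm.** If $N\le m$, evaluate every policy directly. Otherwise start from $B_1=\{s_\top\}$, and in each round $a=1,\dots,m$ do the following.

1. Estimate $\bar V_{B_a}^\pi$ within $\varepsilon$ for all $\pi\in\Pi_i$, using Lemma 10.
2. Among the keys not yet selected, select $z_a$ whose policy $\pi_a=\pi^i_{z_a}$ has the largest estimate.
3. Run $\pi_a$ enough times to estimate its value within $\varepsilon$ and all its state-visit probabilities within $1/m$.
4. Form $B_{a+1}$ by adding to $B_a$ every state whose estimated visit probability is at least $2/m$.

Return the selected policy with the largest estimated value.

When the estimates are accurate, $\pi_a$ visits every added state with probability at least $1/m$. Hence Lemma 10 applies in every round, and $|B_a|\le1+m^2H_0$. Step 3 takes $O(m^2(\Lambda+\log(m/\delta)))$ episodes, by Hoeffding's inequality. So a total budget of $(q^\ell/\varepsilon)^{O(1)}\log(2/\delta)$ episodes makes all estimates accurate with probability at least $1-\delta$. Fix a run on which they are.

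**Lemma 11.** *Some round $a$ has $u_{B_a}^{\pi_a}\le\varepsilon$.*

*Proof.* Call an $r$-chain *popular* if at least $\gamma m$ of the keys $z_1,\dots,z_m$ match it. Take a maximal family of pairwise disjoint popular chains, and let $g$ be its size. By Lemma 7(3) and (2),
$$\gamma mg\le\gamma mg/4+\Lambda m+\gamma mg/4,$$
so $g\le2\Lambda/\gamma$. Let $E$ contain every state that shares its context and block with a state in this family. By maximality, every popular chain meets $E$. Moreover,
$$|E|\le gr\cdot2q^{2\ell+4}\le\varepsilon m/16.$$

Now draw a deterministic MDP $F$ by independently sampling, from the true MDP, a start state and one successor for each state-action pair. The trajectory of each policy in $F$ has the correct law.

If $\pi_a$ overflows in $F$ with respect to $B_a$, consider its first overflowing segment. In each of the last $r$ nonzero blocks of this segment, take the state where it first plays 1. These states form an $r$-chain, which we call the *witness* of round $a$. The key $z_a$ matches the witness. The witness avoids $B_a$, because its states come after the first state of the segment.

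Given $F$, a witness is determined by the first state and the action string of its segment. The class $\Pi_i$ visits at most $H_0C$ states of $F$, so there are at most $(H_0C+1)K\le2H_0CK$ different witnesses. Hence at most $2H_0CK\gamma m=\varepsilon m/2$ rounds have an unpopular witness.

If round $a$ has a popular witness, then $\pi_a$ visits $E\setminus B_a$. Fix $s\in E$. Among the rounds with $s\notin B_a$, all but the last fail to add $s$, so their policies visit $s$ with probability at most $3/m$. The visit probabilities over all these rounds thus sum to at most 4. Taking expectations over $F$ gives
$$\sum_{a=1}^mu_{B_a}^{\pi_a}\le\varepsilon m/2+4|E|<\varepsilon m.\qquad∎$$

In the round given by Lemma 11, every policy $\pi$ not yet selected satisfies, by (3),
$$V^\pi\le\bar V_{B_a}^\pi\le\bar V_{B_a}^{\pi_a}+2\varepsilon\le V^{\pi_a}+3\varepsilon.$$
So the best selected policy is $3\varepsilon$-optimal in $\Pi_i$, and the output is $5\varepsilon$-optimal. Rescaling $\varepsilon$ gives
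$$n_{\sf on}(\Pi_i;\varepsilon,\delta)\le(q^\ell/\varepsilon)^{O(1)}\log(2/\delta).\tag{4}$$

### C.5 Proof of Theorem 3

Since $q=\Theta(\ell^4)$, Lemma 8 bounds the capacity by $\ell^{c_1\ell}$ for an absolute constant $c_1$. Given a large $H$, choose the largest $\ell$ with $\ell^{c_1\ell}\le H$. Then
$$\ell=\Theta\Big(\frac{\log H}{\log\log H}\Big),\qquad q^\ell=H^{O(1)},\qquad H_0=\Theta(\ell^2\log\ell)=\Theta\Big(\frac{\log^2H}{\log\log H}\Big).$$
Pad to horizon $H$, and note that $\log|\Pi_i|\le H_0$. The three parts of the theorem follow from (4), Lemma 8 and Lemma 9, respectively. ∎

## D Technical Tools

**Lemma 12 (Chernoff Bound).** *If $X$ is a sum of independent Bernoulli variables and $\mathbb EX\le\mu$, then $\Pr[X\ge2\mu+x]\le2^{-x}$.*

*Proof.* We have $\mathbb E\,2^X\le e^\mu\le2^{2\mu}$. Apply Markov's inequality. ∎

**Lemma 13 (Stechkin-Type Inequality).** *Let $\alpha_1\ge\alpha_2\ge\dots\ge0$ have sum at most $A$. For every integer $\lambda\ge1$, some $k\in\{2,4,\dots,2^\lambda\}$ satisfies*
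$$\Big(k\sum_{u>k}\alpha_u^2\Big)^{1/2}\le\frac{7A}{\lambda}.$$

*Proof.* For $j\ge1$, let $w_j$ be the sum of the $\alpha_u$ with $2^{j-1}<u\le2^j$. Every later term is at most $2^{1-j}w_j$. Hence the terms with $2^j<u\le2^{j+1}$ have Euclidean norm at most $2^{1-j/2}w_j$. For $k=2^e$, the left side of the claim is therefore at most $2\sum_{j\ge e}2^{(e-j)/2}w_j$. The sum of these bounds over $e=1,\dots,\lambda$ is at most $2A/(1-2^{-1/2})\le7A$, so one of them is at most $7A/\lambda$. ∎
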